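\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\iso}{\mathrm{iso}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\hY}{\widehat{Y}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title[Interference between checkerboard blips]{Sharp thresholds for interference between the blips of generalized checkerboard matrices}
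\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chen, Lin, Miller and Yu showed that an $N\times N$ generalized $k$-checkerboard matrix can be given clusters of outlying eigenvalues, called blips, at prescribed multiples of $N$, and that for fixed $k$ the limiting shape of one blip is unaffected by the others. We ask how far this extends, in total variation, when $k$ grows and all blips are observed together. We assume that $k$ divides $N$, that the prescribed positions have modulus at least $N$, and that the entries have all moments finite.

Wherever the blips are placed, provided none holds more than half of the $k$ outliers, their joint law is asymptotically singular to that of independent isolated blips once $k/N^{1/3}\to\infty$. For Gaussian entries, separated blips of bounded size, and $k\to\infty$ with $k=O(\sqrt N)$, we give necessary and sufficient conditions for non-interference and for the weaker property of asymptotic independence. Both involve a Calogero--Sutherland pair potential. In this setting blips at the Fibonacci numbers reach the $N^{1/3}$ barrier and always stay independent, while blips at the integers are independent exactly when $k=o(N^{2/5})$. The conditions remain necessary for non-Gaussian entries.
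\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background}
The eigenvalues of an $N\times N$ Wigner matrix are of order $\sqrt N$ and follow the semicircle law. Freezing some of the entries can split this spectrum. Burkhardt et al.\ \cite{B+} set the $(s,t)$ entry equal to a constant $w\neq0$ whenever $s\equiv t \pmod k$. Then $k$ eigenvalues leave the bulk and form a \textbf{blip} near $Nw/k$. Its limiting shape is that of the $k\times k$ \textbf{hollow GOE}, the symmetric matrix with zero diagonal and independent standard Gaussians above it.

Chen, Lin, Miller and Yu \cite{CLMY} gave each congruence class its own constant $w_i$. For fixed $k$, a nonzero value used $k_i$ times produces a blip shaped like the $k_i\times k_i$ hollow GOE, which is a Dirac spike if $k_i=1$. The limit is the same as if all the other constants were zero, and in this sense the blips do not interfere. In their last appendix they let $k$ grow, with $k=O(\sqrt N)$, in order to place blips along an infinite sequence such as the Fibonacci numbers. There they locate each fixed blip to within $O(N^{1/2+\epsilon})$. We ask how many blips can be placed in this way before they begin to interfere.

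Blips are outliers of a low rank deformation. For fixed rank, the fluctuations of outliers are studied in \cite{CDF,KY}, and with a variance profile in \cite{FFHL,BCH}. The limiting covariance in \cite[Theorem 2.1]{BCH} vanishes for the checkerboard profile, so our question concerns the next order. For growing rank, P\'ech\'e \cite{Pe} treated the largest eigenvalue of the deformed GUE. Huang \cite{Hu} located the outliers for rank $o(N)$ and deformations of norm $O(\sqrt N)$, and left their joint law open \cite[Remark 2.5]{Hu}. For sample covariance matrices with many spikes, central limit theorems for individual outliers are given in \cite{CHP,Di}. We know of no earlier sharp threshold, for deformed Wigner or checkerboard matrices, on the number of outliers which can be jointly independent.

\subsection{Checkerboard Ensembles with Many Blips}
Fix a distribution with mean $0$, variance $1$ and all moments finite. We use the normalization of the last appendix of \cite{CLMY}. All parameters other than this distribution may depend on $N$, and limits are taken as $N\to\infty$.

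\begin{defi}\label{def:model}
Let $N=kn$ with $k,n\in\mathbb N$, and let $x_1\ge\dots\ge x_k$ be real with $|x_i|\ge1$. The symmetric $N\times N$ matrix $A$ has entries
\begin{equation}
A_{st}\ =\ \begin{cases} a_{st} & \text{if } s\not\equiv t \pmod k,\\ kx_i & \text{if } s\equiv t\equiv i\pmod k,\end{cases}
\end{equation}
where the $a_{st}=a_{ts}$ are independent samples from the fixed distribution.
\end{defi}

Let $u_i$ be the unit vector proportional to the indicator of class $i$, and put $\theta_i=Nx_i$. Then $A=X+\sum_i\theta_iu_iu_i^T$, where $X=A-\E A$. Let $\lambda_i$ be the eigenvalue whose position in the ordered spectrum of $A$ is that of $\theta_i$ in the ordered spectrum of $\E A$, with ties broken by index. Write $i\sim j$ if $x_i=x_j$, and call the equivalence classes \textbf{groups}. The blip of a group $I$ is $\lambda_I=(\lambda_i)_{i\in I}$. Its \textbf{isolated} version is the blip of $A_I=X+\sum_{i\in I}\theta_iu_iu_i^T$, in which the other constants are zero.

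\begin{defi}
Let $P$ be the law of $(\lambda_1,\dots,\lambda_k)$. Let $P^{\iso}$ be the product over the groups of the laws of the isolated blips, and let $P^{\ind}$ be the product of the laws of the blips of $A$. The blips are \textbf{non-interfering} if $\TV(P,P^{\iso})\to0$, and \textbf{asymptotically independent} if $\TV(P,P^{\ind})\to0$, where $\TV$ is total variation distance.
\end{defi}

Thus non-interference says that no test can tell whether the blips came from one matrix or were produced separately. This is stronger than the notion in \cite{CLMY}, which concerns one blip at scale $1$.

Since the entries may be discrete, we also use a smoothed distance. Put $d=(k-1)(n-1)$ and $\sigma_i=\sqrt{2d}/|\theta_i|$. We will see that $\sigma_i$ is the true width of an isolated Dirac spike.

\begin{defi}
Let $\Delta_0=\TV$. For $\eta>0$, let $\Delta_\eta(P,P')$ be the total variation distance between the laws under $P$ and $P'$ of the vector of noisy blip sums
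$\big(\sum_{i\in I}(\lambda_i+\eta\sigma_i\zeta_i)\big)_I$,
where $\zeta$ is an independent standard Gaussian vector. We call a fixed $\eta$ \textbf{allowed} if $\eta>0$, or if $\eta=0$ and the entries are Gaussian.
\end{defi}

\subsection{Results}
Our first result is a barrier which does not depend on the positions of the blips.

\begin{thm}\label{thm:barrier}
Suppose that no group has more than $k/2$ elements. If the blips are non-interfering, then $k=o(N^{1/3})$. If $k/N^{1/3}\to\infty$, then $\TV(P,P^{\iso})\to1$.
\end{thm}

The exact criteria need some further hypotheses.

\begin{defi}
A sequence of ensembles is \textbf{admissible} if $k\to\infty$, $k=O(\sqrt N)$, the groups have at most $m$ elements for a fixed $m$, and $|x_i-x_j|\ge N^{-1/2}$ whenever $i\not\sim j$.
\end{defi}

The range of $k$ is the one used in \cite{CLMY}. The last condition holds whenever their windows of width $N^{1/2+\epsilon}$ around different blips are disjoint. For $i\not\sim j$ put
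\begin{equation}
g_{ij}\ =\ \frac{x_i}{x_i-x_j},\qquad V_{ij}\ =\ -g_{ij}g_{ji}\ =\ \frac{x_ix_j}{(x_i-x_j)^2},
\end{equation}
and put $g_{ij}=V_{ij}=0$ for $i\sim j$. If $x_i=e^{q_i}$, then $V_{ij}=\frac14\sinh^{-2}\frac{q_i-q_j}2$ is the hyperbolic Calogero--Sutherland potential. Define
\begin{equation}
\mu_i=\sum_{j\not\sim i}\frac{x_j}{x_i-x_j},\qquad \cE=\sum_i\mu_i^2,\qquad \cF=\sum_{i<j}V_{ij}^2,\qquad \Lambda=\max_{i,j}|g_{ij}|.
\end{equation}
For distinct $x_i$, Lemma \ref{lem:energy} gives
\begin{equation}\label{eq:CS}
\cE\ =\ \frac{k(k-1)(2k-1)}6+2\sum_{i<j}V_{ij}.
\end{equation}
Finally, let $\Psi(s)=\TV(\mathcal N(0,1),\mathcal N(s,1))=\operatorname{erf}(s/\sqrt8)$ for $s\ge0$.

\begin{thm}\label{thm:iso}
Consider an admissible sequence and an allowed $\eta$. Then $\Delta_\eta(P,P^{\iso})\to0$ if and only if $\cE=o(N)$, and $\Delta_\eta(P,P^{\iso})\to1$ if $\cE/N\to\infty$. If $\Lambda=o(\sqrt N)$, then
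\begin{equation}\label{eq:isoprofile}
\Delta_\eta(P,P^{\iso})\ =\ \Psi\left(\sqrt{\frac{\cE}{2(1+\eta^2)N}}\right)+o(1).
\end{equation}
\end{thm}

Blips can displace one another and still fluctuate independently, and this leads to a second threshold.

\begin{thm}\label{thm:ind}
Consider an admissible sequence and an allowed $\eta$. Then $\Delta_\eta(P,P^{\ind})\to0$ if and only if $\cF=o(N^2)$. If $\Lambda=o(\sqrt N)$, then
\begin{equation}\label{eq:indprofile}
\Delta_\eta(P,P^{\ind})\ =\ \Psi\left(\frac{\sqrt{\cF}}{(1+\eta^2)N}\right)+o(1).
\end{equation}
\end{thm}

\begin{rem}
Since $\TV\ge\Delta_\eta$ for every $\eta>0$, all the lower bounds in these two theorems hold with $\eta=0$ for every entry distribution. For non-Gaussian entries we prove the matching upper bounds only with $\eta>0$.
\end{rem}

\begin{cor}\label{cor:examples}
Let the entries be Gaussian, and let $k\to\infty$ with $k=O(\sqrt N)$.
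\begin{enumerate}
\item If the $x_i$ are the first $k$ Fibonacci numbers $1,2,3,5,\dots$, the blips are non-interfering if and only if $k=o(N^{1/3})$, and they are always asymptotically independent. Here $\cE\sim k^3/3$, which is asymptotically the least value for any admissible sequence.
\item If the $x_i$ are the first $k$ positive integers, the blips are non-interfering if and only if $k=o(N^{1/3})$, and asymptotically independent if and only if $k=o(N^{2/5})$.
\item For any admissible sequence with $\max|x_i|/\min|x_i|$ bounded, asymptotic independence forces $k=o(N^{2/5})$.
\item If the $x_i$ are the first $k$ primes, then $k^3\ll\cE\ll k^3\log k$ and $k^5\ll\cF\ll k^5\log^3k$. The two thresholds are therefore $N^{1/3}$ and $N^{2/5}$ up to powers of $\log N$.
\end{enumerate}
\end{cor}

The proofs also identify the joint law. For an admissible sequence with Gaussian entries, $\Lambda=o(\sqrt N)$ and $\cF=O(N^2)$, the centered blips are close in total variation to the spectra of independent hollow GOE matrices whose diagonals are filled by an explicit correlated Gaussian vector (Propositions \ref{prop:gauss} and \ref{prop:clt}).

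Several ingredients have classical counterparts. The quantities $\mu_i$ and $V_{ij}$ occur in Lawley's expansions for sample covariance eigenvalues in fixed dimension \cite{La}, and \eqref{eq:CS} is the three-body cancellation used by Sutherland \cite{Su}. A cubic threshold in total variation, with an error function profile, is known for the comparison of Wishart and GOE matrices \cite{BDER,JL,RR}.

In \S\ref{sec:split} we prove a sum rule and deduce Theorem \ref{thm:barrier}. We find the joint law in \S\ref{sec:joint}, and prove Theorems \ref{thm:iso} and \ref{thm:ind} in \S\ref{sec:thresholds}. The appendices contain the proofs of two lemmas and of Corollary \ref{cor:examples}.

\section{The Split Behavior and a Sum Rule}\label{sec:split}

Here we show that the sum of the squares of the outliers counts the pairs of outliers lying in different blips. Admissibility is not assumed.

\subsection{Preliminary Estimates}
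We write $f\ll g$ for $f=O(g)$. An event holds \textbf{with high probability} if it fails with probability $O(N^{-D})$ for every $D$. We write $f\prec g$, or $f=O_\prec(g)$, if for every $\epsilon>0$ we have $|f|\le N^\epsilon g$ with high probability. All bounds are uniform in the indices and in the $x_i$. The $L^q$ norm of a random variable is $\|\cdot\|_q$, and $\zeta$ always denotes an independent standard Gaussian vector of the appropriate dimension.

Let $U=(u_1,\dots,u_k)$, $M_r=U^TX^rU$ and $H=M_1$. Note that $H_{ii}=0$. The next lemma is proved in Appendix \ref{app:moments}.

\begin{lem}\label{lem:moments}
We have $\|X\|\prec\sqrt N$, $H_{ij}\prec1$, $(M_2)_{ij}-(N-n)\delta_{ij}\prec\sqrt N$ and $(M_3)_{ij}\prec N$.
\end{lem}

For $i\ne j$, the $n$ coordinates $y_s$ of $Xu_i$ in class $j$ are independent, with mean $0$, variance $1$ and each moment bounded uniformly in $n$. We have $H_{ij}=n^{-1/2}\sum_s y_s$, and we set $R_{ij}=\sum_s y_s^2$. Then
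\begin{equation}\label{eq:block}
\E H_{ij}^2=1,\quad \E R_{ij}=n,\quad \|H_{ij}\|_q\ll_q1,\quad \|R_{ij}-n\|_q\ll_q\sqrt n,\quad \E(R_{ij}-n)^3\ll n.
\end{equation}
Also $(M_2)_{ii}=\sum_{j\ne i}R_{ij}$. The triples $(R_{ij},R_{ji},H_{ij})$ with $i<j$ depend on disjoint $n\times n$ blocks of $X$, so they are independent.

\begin{lem}\label{lem:test}
Suppose a real statistic is distributed as $f+o(1)$ under $P$ and as $f'+o(1)$ under $P'$, where the errors tend to zero in probability, $|\E f-\E f'|=1$, and both variances are at most $v$. If $v=O(1)$ then $\liminf\TV(P,P')>0$. If $v\to0$ then $\TV(P,P')\to1$.
\end{lem}

\begin{proof}
The second claim is Chebyshev's inequality. For the first, $f-\E f$ and $f'-\E f$ are bounded in $L^2$. Any subsequence thus has a further subsequence along which they converge in law to limits with different means, and along it $\TV(P,P')$ cannot tend to zero.
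\end{proof}

\subsection{The Sum Rule}

\begin{prop}\label{prop:sumrule}
Let $J$ be a group or all of $\{1,\dots,k\}$, and let $\lambda_i$, $i\in J$, be the outliers of $A_J=X+\sum_{i\in J}\theta_iu_iu_i^T$. Then
\begin{equation}\label{eq:sumrule}
\sum_{i\in J}(\lambda_i^2-\theta_i^2)\ =\ 2\sum_{i\in J}\sum_{j\ne i}R_{ij}-\sum_{i,j\in J}H_{ij}^2+O_\prec\left(|J|+\frac{|J|^2}{\sqrt N}\right).
\end{equation}
\end{prop}

\begin{proof}
In this proof we restrict $M_r$ and $\Theta=\diag(\theta_i)$ to $J\times J$. We may assume $\|X\|\le N/20$. By Weyl's inequality, the $\lambda_i$ lie outside the circle $|z|=N/2$ and all other eigenvalues of $A_J$ lie inside. Put $F(z)=\Theta(\Theta-z)^{-1}$ and $E(z)=\sum_{r\ge1}z^{-r}M_r$. On the circle, $\|F\|\le2$, $\|FE\|<1$ and
\[
\frac{\det(z-A_J)}{\det(z-X)}\ =\ \det\left(\Id-z^{-1}\Theta(\Id+E)\right)\ =\ \det(\Id-z^{-1}\Theta)\det(\Id+FE).
\]
We integrate $z^2$ times the logarithmic derivative around the circle. The first factor on the right contributes nothing. Since $\tr A_J^2=\tr X^2+\sum_{i\in J}\theta_i^2$, an integration by parts gives
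\[
\sum_{i\in J}(\lambda_i^2-\theta_i^2)\ =\ \frac1{2\pi\ii}\oint 2z\,\tr\log(\Id+FE)\,dz.
\]

Now expand $\tr\log(\Id+FE)$ by degree in $X$. The term of degree one vanishes, as $F$ is diagonal and $M_1$ is hollow. The term of degree two is $z^{-2}\big(\tr FM_2-\frac12\tr(FM_1)^2\big)$. Since $F(0)=\Id$, it contributes $2\tr M_2-\tr M_1^2$, which is the main term of \eqref{eq:sumrule}. The term of degree three is
\[
z^{-3}\left(\tr FM_3-\tr FM_1FM_2+\tfrac13\tr(FM_1)^3\right)\ \prec\ N^{-3}\left(|J|N+|J|^2\sqrt N\right).
\]
Here we used Lemma \ref{lem:moments}, the fact that only off-diagonal entries of $M_2$ enter, and the bound $|\tr(FM_1)^3|\le8\|M_1\|_{\HS}^2\|X\|$. The remaining terms total $O(|J|\|X\|^4N^{-4})\prec|J|N^{-2}$. Integration multiplies these two errors by $O(N^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:barrier}]
It suffices to consider a subsequence on which $k\gg N^{1/3}$. We use the statistic $\sum_{i\le k}(\lambda_i^2-\theta_i^2)$. Under $P$ we apply \eqref{eq:sumrule} once. Under $P^{\iso}$ we apply it to each group, with independent copies of $X$. In both cases the total error is $o(k^2)$ with high probability. By \eqref{eq:block} and the independence of the blocks, the main term has variance $O(k^2n)=O(kN)$. Its two means differ by
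\[
\#\{(i,j):i\not\sim j\}\ \ge\ k^2/2.
\]
After dividing by this number, we apply Lemma \ref{lem:test} with $v\ll N/k^3$.
\end{proof}

\section{The Joint Law of the Blips}\label{sec:joint}

From now on the sequence is admissible, so $n\gg\sqrt N$ and $d/N\to1$. We first express the blips through $k$ quadratic forms in the entries, and then prove a central limit theorem for these forms.

Put $\gamma_{ij}=1+|g_{ij}|$ for $i\ne j$, and $\gamma_{ii}=0$. As $g_{ij}+g_{ji}=1$ for $i\not\sim j$, we have $\gamma_{ji}\le2\gamma_{ij}$ and $|V_{ij}|\le\gamma_{ij}^2\ll1+|V_{ij}|$. We also have
\begin{equation}\label{eq:decay}
\gamma_{ij}\ \le\ 3+\frac{4m\Lambda}{|i-j|}.
\end{equation}
To see this, let $i\not\sim j$. If $x_j/x_i\notin[1/2,2]$ then $|g_{ij}|\le2$. Otherwise there are at least $|i-j|/(2m)$ gaps between consecutive distinct values from $x_i$ to $x_j$, each of length at least $|x_i|/(2\Lambda)$. Summing \eqref{eq:decay} gives
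\begin{equation}\label{eq:rows}
\sum_j\gamma_{ij}\ll k+\Lambda\log N,\qquad \sum_j\gamma_{ij}^r\ll k+\Lambda^r\quad(r=2,4).
\end{equation}

The arguments below apply equally to the isolated matrix $A_I$. There $\theta_j$ is replaced by $0$ for $j\notin I$, so $g_{ij}$ becomes $1$ for $i\in I$, $j\notin I$, and $\Lambda$ becomes $1$.

\subsection{Reducing to Quadratic Forms}
In each class $i$ choose an orthonormal basis which begins with $u_i$. Listing the $u_i$ first, we have
\begin{equation}\label{eq:blocks}
A\ =\ \begin{pmatrix}\Theta+H&B^T\\B&C\end{pmatrix},\qquad \Theta=\diag(\theta_1,\dots,\theta_k),\quad B=(b_1,\dots,b_k).
\end{equation}
Let $L=N^{1/100}$. We allow $H,B,C$ to be complex, with $H$ and $C$ symmetric and $H$ hollow, and call \eqref{eq:blocks} \textbf{tame} if
\[
|H_{ij}|\le L,\qquad \|C\|,\ |b_i|\le L\sqrt N,\qquad |b_i^TCb_j|\le LN,\qquad |b_i^Tb_j|\le L\sqrt N\ \ (i\ne j).
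\]
Our random matrix satisfies $B^TB=M_2-H^2$ and $B^TCB=M_3-HM_2-M_2H+H^3$. By Lemma \ref{lem:moments} and $k\ll\sqrt N$, it is tame with high probability, even with $L/10$ in place of $L$. Define
\begin{equation}
Q_i\ =\ b_i^Tb_i+\sum_jg_{ij}H_{ij}^2.
\end{equation}
The matrix in the next lemma is the symmetric effective Hamiltonian of degenerate perturbation theory \cite{dC}.

\begin{lem}\label{lem:effective}
For large $N$, to each tame matrix and each group $I$ we can associate a symmetric matrix $T=(T_{ij})_{i,j\in I}$, holomorphic in $(H,B,C)$, such that
\[
\theta_iT_{ii}=Q_i+O\left(N^{1/10}\big(1+\Lambda/\sqrt N\big)\right),\qquad T_{ij}=H_{ij}+O(N^{-2/5})\quad(i\ne j).
\]
If the tame matrix is real, then $T$ is real and has eigenvalues $\lambda_i-\theta_i$, $i\in I$.
\end{lem}

\begin{proof}
Let $\theta$ be the common value of $\theta_i$ on $I$, and let $I'=\{1,\dots,k\}\setminus I$. Put $D=\diag(\theta-\theta_j)_{j\in I'}$ and $\rho=\sum_{j\in I'}|\theta-\theta_j|^{-1}$. Admissibility and \eqref{eq:rows} give
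\begin{equation}\label{eq:rho}
\rho\ll N^{-1/2}\log N,\qquad |\theta|\rho\ll\sqrt N+\Lambda\log N.
\end{equation}
Let $|z-\theta|\le L^3$ and $K=H+B^T(z-C)^{-1}B$. Since $|\theta|\ge N$,
\[
K_{ij}-H_{ij}\ =\ \frac{b_i^Tb_j}z+\frac{b_i^TCb_j}{z^2}+O\left(\frac{L^4N^2}{|\theta|^3}\right)\ =\ \frac{b_i^Tb_j}\theta+O\left(\frac{L^5}{|\theta|}\right).
\]
In particular $K_{ij}\ll L^2$, and $K_{ij}=H_{ij}+O(L/\sqrt N)$ for $i\ne j$.

The matrix $K'=K_{I'I'}-(z-\theta)$ has entries $O(L^3)$, so the absolute row sums of $K'D^{-1}$ are $O(L^3\rho)=o(1)$. Thus $D-K'$ is invertible, and the Neumann series gives
\[
K_{II}+K_{II'}(D-K')^{-1}K_{I'I}\ =\ T^0+O(\varepsilon),
\]
where, with $B_I=(b_i)_{i\in I}$,
\[
T^0=H_{II}+\theta^{-1}B_I^TB_I+H_{II'}D^{-1}H_{I'I},\qquad \varepsilon=L^7\left(|\theta|^{-1}+\rho^2+\rho N^{-1/2}\right)=o(1).
\]
Taking two Schur complements, the $I\times I$ block of $(z-A)^{-1}$ is $G(z)=(z-\theta-T^0+O(\varepsilon))^{-1}$, and
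\begin{equation}\label{eq:det}
\det(z-A)\ =\ \det(z-C)\det(D-K')\det\big(z-\theta-T^0+O(\varepsilon)\big).
\end{equation}
As $\|T^0\|\ll L^2$, on the circle $|z-\theta|=L^3$ we have $G(z)=(z-\theta-T^0)^{-1}+O(\varepsilon L^{-6})$. Hence
\[
G_0:=\frac1{2\pi\ii}\oint G\,dz=\Id+O(\varepsilon L^{-3}),\qquad G_1:=\frac1{2\pi\ii}\oint(z-\theta)G\,dz=T^0+O(\varepsilon).
\]
Set $T=G_0^{-1/2}G_1G_0^{-1/2}$, using the binomial series. Then $T$ is holomorphic and $T=T^0+O(\varepsilon)$. Since $\theta T^0_{ii}=Q_i$, both estimates follow from \eqref{eq:rho}.

Now let $A$ be real. Deform $T^0+O(\varepsilon)$ linearly to zero in \eqref{eq:det}. No zero crosses the circle, so $A$ has exactly $|I|$ eigenvalues inside it. The discs of different groups are disjoint, and by Weyl's inequality all eigenvalues other than the $\lambda_i$ are $O(LN^{3/4})$. So the eigenvalues in this disc are the $\lambda_i$ with $i\in I$. Take orthonormal eigenvectors for them, and let $\Omega$ be the square matrix whose columns are their coordinates in $I$. Then $G_0=\Omega\Omega^T$ and $G_1=\Omega\diag(\lambda_i-\theta)\Omega^T$. Thus $G_0^{-1/2}\Omega$ is orthogonal and diagonalizes $T$ as claimed.
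\end{proof}

Define $Y_i=(Q_i-d)/\sqrt{2d}$. Define $Y^{\ind}$ in the same way, using an independent copy of $X$ for each group. Define $Y^{\iso}$ like $Y^{\ind}$, but with $g_{ij}$ replaced by $1$ for $i\not\sim j$. For $y\in\R^k$ and each group $I$, put
\[
(\Pi y)_I=\frac1{\sqrt{|I|}}\sum_{i\in I}y_i,\qquad Z_I=\frac1{\sqrt{|I|}}\sum_{i\in I}\frac{\theta_i(\lambda_i-\theta_i)-d}{\sqrt{2d}}.
\]
The map $\Pi$ is an isometry on vectors which are constant on groups, and $\Pi\Pi^T=\Id$. For $\eta>0$, $\Delta_\eta$ is the total variation distance between the laws of $Z+\eta\zeta$. Taking traces in Lemma \ref{lem:effective}, we find that with high probability
\begin{equation}\label{eq:traces}
Z_I\ =\ (\Pi Y)_I+O\left(N^{-2/5}\big(1+\Lambda/\sqrt N\big)\right)\quad\text{for all } I.
\end{equation}
The same holds under $P^{\ind}$ with $Y^{\ind}$, and under $P^{\iso}$ with $Y^{\iso}$ and $\Lambda=1$.

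\begin{lem}\label{lem:cov}
We have $\E Y_i=\sum_jg_{ij}/\sqrt{2d}$, so $\E Y-\E Y^{\iso}=\mu/\sqrt{2d}$. With $\kappa=\E a_{st}^4-3$ and $p_{ij}=(n-1+g_{ij})/n$, the covariance matrix $\Sigma$ of $Y$ is given by
\[
\Sigma_{ii}=1+\frac1d\sum_{j\ne i}\Big(g_{ij}^2+\frac\kappa2p_{ij}^2\Big),\qquad \Sigma_{ij}=\frac1d\Big(-V_{ij}+\frac\kappa2p_{ij}p_{ji}\Big)\quad(i\ne j).
\]
\end{lem}

\begin{proof}
We have
\begin{equation}\label{eq:Qsum}
Q_i\ =\ \sum_{j\ne i}\left((R_{ij}-H_{ij}^2)+g_{ij}H_{ij}^2\right).
\end{equation}
View the block $\{i,j\}$ as a vector $a\in\R^n\otimes\R^n$, and let $e\subset\R^n$ be the line of constant vectors. The forms $R_{ij}-H_{ij}^2$, $R_{ji}-H_{ij}^2$ and $H_{ij}^2$ are the squared norms of the projections of $a$ onto $e\otimes e^\perp$, $e^\perp\otimes e$ and $e\otimes e$. These projections are mutually orthogonal, have ranks $n-1$, $n-1$ and $1$, and have constant diagonals. It remains to use $\E a^TMa=\tr M$ and, for symmetric $M$ and $M'$,
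\[
\Cov(a^TMa,a^TM'a)\ =\ 2\tr MM'+\kappa\sum_\alpha M_{\alpha\alpha}M'_{\alpha\alpha}.\qedhere
\]
\end{proof}

\subsection{The Special Case of Gaussian Entries}
A small error in the eigenvalues need not be small in total variation. For Gaussian entries we absorb the error by a change of variables, with the Jacobian treated as in \cite{Ra}.

Let $h_i=\sum_jg_{ij}H_{ij}^2/\sqrt{2d}$, and define $h^{\ind}$ and $h^{\iso}$ in the same manner as $Y^{\ind}$ and $Y^{\iso}$. For $y\in\R^k$, let $\cB(y)$ be the list, over the groups $I$, of the ordered spectra of
\[
\mathcal H_I+\diag\left(\theta_i+\frac{d+\sqrt{2d}\,y_i}{\theta_i}\right)_{i\in I},
\]
where the $\mathcal H_I$ are hollow GOE matrices, independent of each other and of $y$.

\begin{prop}\label{prop:gauss}
Suppose the entries are Gaussian and $\Lambda=O(\sqrt N)$. Then $P$, $P^{\ind}$ and $P^{\iso}$ are within $O(\sqrt kN^{-2/5})$ in total variation of the laws of $\cB(\zeta+h)$, $\cB(\zeta+h^{\ind})$ and $\cB(\zeta+h^{\iso})$ respectively.
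\end{prop}

\begin{proof}
Let $S$ be a union of groups. We show that the Hellinger distance between the laws of $\lambda_S$ and $\cB(\zeta+h)_S$ is $O(\sqrt{|S|}N^{-2/5})$. Taking $S=\{1,\dots,k\}$ then gives the first claim. Taking $S$ to be one group, in $A$ or in $A_I$, gives the other two, since squared Hellinger distance is subadditive over products.

By rotation invariance, $H,b_1,\dots,b_k,C$ are independent, $H$ is a hollow GOE matrix, and $b_i$ is a standard Gaussian vector in a subspace of dimension $d$. So $|b_i|^2$ is a $\chi^2_d$ variable independent of $b_i/|b_i|$. By the formula for the entropy of the gamma distribution, the relative entropy of $\chi_d^2$ with respect to $\mathcal N(d,2d)$ is $O(1/d)$. At a cost of $O(\sqrt{|S|/d})$ in Hellinger distance, we may therefore replace $|b_i|^2$ by $d+\sqrt{2d}\zeta_i$ for $i\in S$. We define the output arbitrarily if one of these numbers is negative.

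Let $v$ be the standard Gaussian vector consisting of these $\zeta_i$ and of the $H_{ij}$ with $i<j$ in $S$ and $i\sim j$. Its dimension is at most $m|S|$. Condition on all the remaining variables, including the directions $b_i/|b_i|$. They determine $h$. With high probability they make the matrix tame for every complex $v$ with $\max|v_\alpha|\le\log N+2$. Indeed, this holds if the original matrix is tame with constant $L/10$ and has all $|b_i|^2\ge d/2$, because changing $v$ then multiplies each $b_i$ by a number of modulus at most $2$.

Fix such values of the remaining variables. By Lemma \ref{lem:effective}, the vector with coordinates $(\theta_iT_{ii}-d)/\sqrt{2d}$ and $T_{ij}$ equals
\[
v+(h_S,0)+\Gamma(v),
\]
where $\Gamma$ is holomorphic on this polydisc and $|\Gamma|\le\varepsilon$ for some $\varepsilon\ll\sqrt{|S|}N^{-2/5}=o(1)$. Parseval's identity on the torus of unit radii centered at $v$ shows that the Jacobian matrix satisfies $\|\Gamma'(v)\|_{\HS}\le\varepsilon$ on the real cube $\max|v_\alpha|\le\log N$.

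Let $\Gamma_0$ be the composition of $\Gamma$ with the nearest point projection onto this cube. It obeys the same two bounds almost everywhere, and $\Gamma_0(v)=\Gamma(v)$ with high probability. The map $v\mapsto v+\Gamma_0(v)$ is a bi-Lipschitz bijection. By a change of variables and Gaussian integration by parts, the relative entropy of $v+\Gamma_0(v)$ with respect to $v$ is
\[
\E\left[\tfrac12|\Gamma_0|^2+\tr\Gamma_0'-\log\det(\Id+\Gamma_0')\right]\ \le\ 2\varepsilon^2.
\]
Relative entropy dominates squared Hellinger distance. After averaging over the conditioning, deleting $\Gamma$ thus costs $O(\sqrt{|S|}N^{-2/5})$. Once $\Gamma$ is deleted, the blips have the law of $\cB(\zeta+h)_S$.
\end{proof}

For an allowed $\eta$, put $\hY=Y+\eta\zeta$ if $\eta>0$, and $\hY=\zeta+h$ if $\eta=0$. In both cases $\hY$ has mean $\E Y$ and covariance $\Sigma+\eta^2\Id$. Define $\hY^{\ind}$ and $\hY^{\iso}$ likewise. If $\Lambda=O(\sqrt N)$ and $*\in\{\ind,\iso\}$, then
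\begin{equation}\label{eq:sandwich}
\TV(\Pi\hY,\Pi\hY^*)-o(1)\ \le\ \Delta_\eta(P,P^*)\ \le\ \TV(\hY,\hY^*)+o(1).
\end{equation}
For $\eta>0$ this follows from \eqref{eq:traces}, as an error of Euclidean norm $O(\sqrt kN^{-2/5})=o(1)$ is negligible in total variation after adding $\eta\zeta$. For $\eta=0$ it follows from Proposition \ref{prop:gauss}, because hollow matrices have trace zero and so the statistic $Z$ of $\cB(y)$ is exactly $\Pi y$.

\subsection{Gaussian Approximation}
The next lemma rests on the cumulant expansion of \cite{Ba,KKP}. Its constant does not depend on the dimension, and its proof is in Appendix \ref{app:clt}.

\begin{lem}\label{lem:clt}
Let $\xi=\sum_e\xi_e$ be a finite sum of independent centered random vectors, each supported on at most two fixed coordinates. Let $\kappa_r$ be the $r$th cumulant tensor of $\xi$, and let $G$ be a centered Gaussian vector with the covariance of $\xi$. For $\eta>0$,
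\[
\TV(\xi+\eta\zeta,G+\eta\zeta)\ \ll_\eta\ \|\kappa_3\|_{\HS}+\|\kappa_4\|_{\HS}+\sum_e\E|\xi_e|^5.
\]
\end{lem}

\begin{prop}\label{prop:clt}
Let $\eta$ be allowed, let $\Lambda=o(\sqrt N)$, and let $S$ be a union of groups with
\begin{equation}\label{eq:fourth}
\sum_{i\in S}\sum_{j}\gamma_{ij}^4\ =\ O(N^2).
\end{equation}
Then each of $\hY_S$, $\hY_S^{\ind}$ and $\hY_S^{\iso}$ is within $o(1)$ in total variation of the Gaussian vector with the same mean and covariance.
\end{prop}

\begin{proof}
First let $\eta>0$. By \eqref{eq:Qsum}, $Y_i-\E Y_i=\sum_{j\ne i}\xi_{ij}$, where
\[
\xi_{ij}=\alpha_{ij}+\beta_{ij},\qquad \alpha_{ij}=\frac{R_{ij}-n}{\sqrt{2d}},\qquad \beta_{ij}=\frac{(g_{ij}-1)(H_{ij}^2-1)}{\sqrt{2d}}.
\]
Each block contributes to at most two coordinates of $Y_S$, so Lemma \ref{lem:clt} applies. Put $\tau_{ij}=\gamma_{ij}/\sqrt N$ and $\epsilon_{ij}=k^{-1/2}+\tau_{ij}$. By \eqref{eq:block},
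\begin{equation}\label{eq:xi}
\|\alpha_{ij}\|_q\ll_q k^{-1/2},\qquad \|\beta_{ij}\|_q\ll_q\tau_{ij},\qquad \E\alpha_{ij}^3\ll k^{-1}N^{-1/2}.
\end{equation}
In the following sums $i\in S$ and $j\ne i$. From \eqref{eq:rows} and \eqref{eq:fourth},
\[
\delta:=\max_i\sum_j\tau_{ij}^2=o(1),\qquad \max_i\sum_j\epsilon_{ij}^4=o(1),\qquad \sum_{i,j}\epsilon_{ij}^4=O(1).
\]

The fifth moments total $O(\sum\epsilon_{ij}^5)=o(1)$. An entry of $\kappa_3$ or $\kappa_4$ with three distinct indices vanishes. An entry with exactly two distinct indices comes from one block, so the squares of these entries total $O(\sum\epsilon_{ij}^6)=o(1)$. The squares of the diagonal entries of $\kappa_4$ total $O(\sum_i(\sum_j\epsilon_{ij}^4)^2)=o(1)$. For the diagonal of $\kappa_3$, \eqref{eq:xi} gives $\E\xi_{ij}^3\ll k^{-1}\tau_{ij}+\tau_{ij}^3$, and by Cauchy--Schwarz
\[
\sum_i\Big(\sum_j\big(k^{-1}\tau_{ij}+\tau_{ij}^3\big)\Big)^2\ \ll\ \delta+\delta\sum_{i,j}\tau_{ij}^4\ =\ o(1).
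\]
This proves the claim for $\hY_S$.

The summands of $Y^{\ind}$ and $Y^{\iso}$ obey the same bounds, and the only change is that $\xi_{ij}$ and $\xi_{ji}$ are independent when $i\not\sim j$. If $\eta=0$, we apply Lemma \ref{lem:clt} with noise level $1$ to the centered versions of $h$, $h^{\ind}$ and $h^{\iso}$. Their summands satisfy \eqref{eq:xi} with $\alpha_{ij}=0$.
\end{proof}

\section{Interference and Independence}\label{sec:thresholds}

When Proposition \ref{prop:clt} applies, it remains to compare Gaussian vectors. Two with covariance $\Id$ and means at distance $s$ are at total variation distance $\Psi(s)$. If $M$ is symmetric with $\|M\|=o(1)$ and $\|M\|_{\HS}=O(1)$, then
\begin{equation}\label{eq:gausscov}
\TV\big(\mathcal N(0,\Id+M),\mathcal N(0,\Id)\big)\ =\ \Psi\big(\|M\|_{\HS}/\sqrt2\big)+o(1).
\end{equation}
Indeed, if $r_\alpha$ are the eigenvalues of $M$, the distance is $\E(1-e^\ell)_+$ with
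$\ell=\frac12\sum_\alpha\big(\frac{r_\alpha}{1+r_\alpha}\zeta_\alpha^2-\log(1+r_\alpha)\big)$.
Along any subsequence with $\frac12\sum r_\alpha^2\to s^2$, the variable $\ell$ converges in law to $\mathcal N(-s^2/2,s^2)$, which is the law of the log-likelihood ratio for a shift by $s$. In particular, when the covariances are bounded below, we may ignore changes in them of Hilbert--Schmidt norm $o(1)$.

By passing to subsequences, we assume throughout that $\Lambda/\sqrt N$, $\cE/N$ and $\cF/N^2$ converge in $[0,\infty]$.

\subsection{Interference}

\begin{lem}\label{lem:energy}
Let $k_j$ be the size of the group of $j$, and let $\mathcal T$ be the number of three-element sets of indices lying in three different groups. Then
\begin{equation}
\cE\ =\ 2\mathcal T+\sum_i\sum_{j\not\sim i}k_j(g_{ij}-1)^2.
\end{equation}
Consequently $\cE\ge k^3/3-O(k^2)$, $\Lambda\le1+\sqrt{\cE}$ and $\sum_{i,j}\gamma_{ij}^2\ll k^2+\cE$. For distinct $x_i$ we have \eqref{eq:CS}.
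\end{lem}

\begin{proof}
Write $\mu_i^2=\sum_{j,l\not\sim i}(g_{ij}-1)(g_{il}-1)$. The terms with $j\sim l$ give the double sum. Each three-element set counted by $\mathcal T$ contributes twice
\[
\frac{x_jx_l}{(x_i-x_j)(x_i-x_l)}+\frac{x_ix_l}{(x_j-x_i)(x_j-x_l)}+\frac{x_ix_j}{(x_l-x_i)(x_l-x_j)}.
\]
This equals $1$, being the Lagrange interpolant of the constant $1$ evaluated at $0$. As the groups are bounded, $2\mathcal T=k^3/3-O(k^2)$. For \eqref{eq:CS}, use $(g_{ij}-1)^2+(g_{ji}-1)^2=1+2V_{ij}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iso}]
We consider three cases. In the last two we need only lower bounds, so there we may take $\eta>0$.

\emph{Case 1: $\Lambda=o(\sqrt N)$ and $\cE=O(N)$.} By Lemma \ref{lem:energy}, this includes every sequence with $\cE=o(N)$. The same lemma and \eqref{eq:rows} give
\[
\sum_{i,j}\gamma_{ij}^4\ \le\ \sum_i\Big(\sum_j\gamma_{ij}^2\Big)^2\ \ll\ (k+\Lambda^2)(k^2+\cE)\ =\ o(N^2).
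\]
So Proposition \ref{prop:clt} applies with $S=\{1,\dots,k\}$. By Lemma \ref{lem:cov} and the same estimate, the covariances of $Y$ and $Y^{\iso}$ are within $o(1)$ of $\Id$ in Hilbert--Schmidt norm. Their means differ by $\mu/\sqrt{2d}$. Since $\mu$ is constant on groups, $|\Pi\mu|^2=|\mu|^2=\cE$. Both ends of \eqref{eq:sandwich} therefore equal the right side of \eqref{eq:isoprofile}.

\emph{Case 2: $\Lambda=O(\sqrt N)$ and $\cE\gg N$.} Put $a=\sqrt{2d}\,\mu/\cE$, so that $|a|^2\ll N/\cE$. We use the statistic $\Pi a\cdot(Z+\eta\zeta)$. By \eqref{eq:traces} it is distributed as $a\cdot\hY+o(1)$ under $P$ and as $a\cdot\hY^{\iso}+o(1)$ under $P^{\iso}$, and the means of the two main terms differ by $1$. Each block contributes to only two coordinates of $Y$, so
\[
\Var(a\cdot Y)\ \le\ 2\sum_ia_i^2\Sigma_{ii}\ \ll\ N/\cE,
\]
and similarly for $Y^{\iso}$ and the noise. By Lemma \ref{lem:test}, $\Delta_\eta(P,P^{\iso})$ stays away from $0$, and it tends to $1$ if $\cE/N\to\infty$. This also completes the proof of \eqref{eq:isoprofile}.

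\emph{Case 3: $\Lambda/\sqrt N\to\infty$.} Then $\cE/N\to\infty$. Choose $i,j$ with $|g_{ij}|=\Lambda$, and let $I$ be the group of $i$. By \eqref{eq:block}, \eqref{eq:traces} and \eqref{eq:Qsum}, under $P$ we have
\[
\Lambda^{-1}\sqrt{2d|I|}\,(Z_I+\eta\zeta_I)\ =\ \pm H_{ij}^2+W+o(1)
\]
in probability, where $W$ is independent of $H_{ij}$. Since $H_{ij}^2$ converges in law to $\chi_1^2$, which has no atoms, the probability that $Z_I+\eta\zeta_I$ lies in any fixed bounded interval tends to $0$. Under $P^{\iso}$ this variable is tight, by \eqref{eq:traces} and Lemma \ref{lem:cov}. Hence $\Delta_\eta(P,P^{\iso})\to1$.
\end{proof}

\subsection{Independence}

\begin{proof}[Proof of Theorem \ref{thm:ind}]
First suppose $\Lambda\gg\sqrt N$. Then $\cF\gg N^2$, and we must show that $\Delta_\eta(P,P^{\ind})\not\to0$. We may take $\eta>0$. Choose groups $I,J$ and $i\in I$, $j\in J$ with $|g_{ij}|=\Lambda$, and center the pair
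\[
\frac{\sqrt N}\Lambda\left((\Pi\hY)_I,\ (\Pi\hY)_J\right).
\]
By Rosenthal's inequality, \eqref{eq:rows} and \eqref{eq:xi} (which holds for any $\Lambda$), the centered pair is bounded in $L^4$. By Lemma \ref{lem:cov} its covariance is $-\sqrt{|I||J|}+o(1)$. A subsequence therefore converges to a law which is not a product. By \eqref{eq:traces}, the corresponding pair of noisy blip sums converges to that law under $P$, and to the product of its marginals under $P^{\ind}$. This proves the claim.

Now suppose $\Lambda=o(\sqrt N)$. It suffices to prove \eqref{eq:indprofile}. Let $S=\{1,\dots,l\}$ be a union of groups such that $\cF_S:=\sum_{i<j\le l}V_{ij}^2=O(N^2)$. By \eqref{eq:decay},
\[
\sum_{i,j\le l}\gamma_{ij}^4\ll k^2+\cF_S,\qquad \sum_{i\le l<j}\gamma_{ij}^4\ll k^2+\Lambda^4.
\]
So \eqref{eq:fourth} holds, and we may replace $\hY_S$ and $\hY_S^{\ind}$ by Gaussian vectors. They have the same mean. By Lemma \ref{lem:cov}, up to errors of Hilbert--Schmidt norm $O(k/N)$, their covariances are $D-V_{SS}/d$ and $D$, where
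\[
D\ =\ \diag(\Sigma_{ii}+\eta^2)_{i\in S}
\]
has diagonal entries $1+\eta^2+o(1)$. Moreover $\|V_{SS}\|\ll k+\Lambda^2=o(N)$ and $\|V_{SS}\|_{\HS}^2=2\cF_S$. Since $V_{ij}$ depends only on the groups of $i$ and $j$, these two norms are unchanged when we pass to $\Pi V_{SS}\Pi^T$. By \eqref{eq:gausscov}, both $\TV(\hY_S,\hY_S^{\ind})$ and $\TV(\Pi\hY_S,\Pi\hY_S^{\ind})$ equal
\[
\Psi\left(\frac{\sqrt{\cF_S}}{(1+\eta^2)N}\right)+o(1).
\]

If $\cF=O(N^2)$, we take $l=k$ and conclude by \eqref{eq:sandwich}. Suppose instead that $\cF/N^2\to\infty$. Adding one group to $S$ increases $\cF_S$ by $O(k+\Lambda^4)=o(N^2)$, so for any fixed $s>0$ we can choose $l$ with $\cF_S/N^2\to s^2$. The lower bound in \eqref{eq:sandwich} gives $\liminf\Delta_\eta(P,P^{\ind})\ge\Psi(s/(1+\eta^2))$, and we let $s\to\infty$.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:moments}}\label{app:moments}
We allow $X$ to have any symmetric pattern of zeros which includes the diagonal. Counting closed walks in which every edge is repeated gives $\E\tr X^{2q}\ll_qN^{q+1}$, so $\|X\|\prec\sqrt N$. We claim that for deterministic unit vectors $u,v$ and all $q\ge2$,
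\begin{equation}\label{eq:isotropic}
\|u^TX^rv-\E u^TX^rv\|_q\ \ll_q\ N^{(r-1)/2}\qquad(r=1,2,3).
\end{equation}
Let $f=u^TX^rv$. Let $X'$ and $f^{st}$ be the values of $X$ and $f$ when $a_{st}$ is set to zero. Reveal the entries one at a time. The martingale difference at $a_{st}$ has $L^q$ norm at most $2\|f-f^{st}\|_q$, so the inequalities of Burkholder and Minkowski give
\[
\|f-\E f\|_q^2\ \ll_q\ \sum_{s<t}\|f-f^{st}\|_q^2.
\]
We have $X^r-X'^r=\sum_{p=0}^{r-1}X^p(X-X')X'^{\,r-1-p}$, and $\E X^2$ is diagonal with entries at most $N$. Put $\alpha=|u_sv_t|+|u_tv_s|$ and $\beta=|u_s|+|u_t|+|v_s|+|v_t|$. By H\"older's inequality and induction on $r$, the norm $\|f-f^{st}\|_q$ is
\[
O(\alpha),\qquad O(\beta),\qquad O(1+\sqrt N\beta+N\alpha)
\]
for $r=1,2,3$ respectively. Since $\sum_{s,t}\alpha^2\ll1$ and $\sum_{s,t}\beta^2\ll N$, we obtain \eqref{eq:isotropic}.

For the checkerboard pattern, $\E X^2=(N-n)\Id$. The entries of $\E X^3$ are $O(1)$, because a walk of length three contributes only if it uses one edge three times. Hence $\|\E X^3\|\ll N$, and the lemma follows from Markov's inequality. \qed

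\section{Proof of Lemma \ref{lem:clt}}\label{app:clt}
Let $f$ be the indicator of a Borel set, and put $\phi(y)=\E f(y+\eta\zeta)$. The derivatives of $\phi$ of order $r$ are $\eta^{-r}$ times the inner products of $f(y+\eta\zeta)$ with the Hermite polynomials of degree $r$. Bessel's inequality therefore gives
\begin{equation}\label{eq:bessel}
\|\nabla^r\phi(y)\|_{\HS}\ \le\ \sqrt{r!}\,\eta^{-r}.
\end{equation}
If $\psi$ is a smooth function of the coordinates supporting $\xi_e$, with fifth derivatives bounded by $c$, then
\begin{equation}\label{eq:cumulant}
\E\,\xi_e\cdot\nabla\psi(\xi_e)\ =\ \sum_{r=2}^4\frac{\langle\kappa_r(\xi_e),\E\nabla^r\psi(\xi_e)\rangle}{(r-1)!}+O\big(c\,\E|\xi_e|^5\big).
\end{equation}
For polynomials of degree at most four this holds with no error, by the recursion between moments and cumulants. In general we subtract the Taylor polynomial of degree four at $0$. The $r$th derivatives of the remainder at $y$ are $O(c|y|^{5-r})$, and $\|\kappa_r(\xi_e)\|_{\HS}\ll\E|\xi_e|^r$, so H\"older's inequality gives \eqref{eq:cumulant}.

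Take $G$ independent of $\xi$ and let $W_t=\sqrt t\,\xi+\sqrt{1-t}\,G$. By Gaussian integration by parts,
\[
\frac{\partial}{\partial t}\E\phi(W_t)\ =\ \frac1{2\sqrt t}\sum_e\E\,\xi_e\cdot\nabla\phi(W_t)-\frac12\langle\kappa_2,\E\nabla^2\phi(W_t)\rangle.
\]
Apply \eqref{eq:cumulant} to each summand, conditionally on the other variables. Cumulants add over $e$, and the terms with $r=2$ cancel the last term. What remains is
\[
\frac{\sqrt t}4\langle\kappa_3,\E\nabla^3\phi(W_t)\rangle+\frac t{12}\langle\kappa_4,\E\nabla^4\phi(W_t)\rangle+O_\eta\Big(\sum_e\E|\xi_e|^5\Big).
\]
We bound this using \eqref{eq:bessel} and integrate over $0<t<1$. \qed

\section{Blips at the Fibonacci Numbers, the Integers and the Primes}
We prove Corollary \ref{cor:examples}. The three sequences are admissible, so by Theorems \ref{thm:iso} and \ref{thm:ind} it is enough to estimate $\cE$ and $\cF$.

(1) Consecutive Fibonacci numbers have ratio at least $3/2$, so $0\le V_{ij}\le9(2/3)^{|i-j|}$. Thus $\cF\ll k$, and \eqref{eq:CS} gives $\cE\sim k^3/3$. This matches the lower bound in Lemma \ref{lem:energy}.

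(2) For the integers and $r=1,2$, dominated convergence gives
\[
\sum_{i<j}V_{ij}^r\ =\ \sum_{l=1}^{k-1}\frac1{l^{2r}}\sum_{i=1}^{k-l}i^r(i+l)^r\ \sim\ \frac{k^{2r+1}}{2r+1}\sum_{l=1}^\infty\frac1{l^{2r}}.
\]
Hence $\cE\sim(3+\pi^2)k^3/9$ and $\cF\sim\pi^4k^5/450$.

(3) There are at least $k/(2m)$ distinct values of one sign, and the logarithms of their moduli lie in an interval of bounded length. At least half of the gaps between consecutive logarithms are therefore $O(1/k)$. Each such gap gives a pair with $V_{ij}\gg k^2$, so $\cF\gg k^5$.

(4) Let $y\sim k\log k$ be the $k$th prime. The lower bound for $\cE$ is in Lemma \ref{lem:energy}, and that for $\cF$ follows by applying the argument of (3) to the primes in $[y/2,y]$. The upper bound sieve \cite{HR} shows that, uniformly in $l\ge1$, the number of primes $p\le y$ with $p+l$ prime is $O\big(\frac l{\varphi(l)}\,y/\log^2y\big)$. For $r=1,2$ it follows that
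\[
\sum_{i<j}V_{ij}^r\ \ll\ \frac{y^{2r+1}}{\log^2y}\sum_{l\ge1}\frac1{l^{2r-1}\varphi(l)}\ \ll\ k^{2r+1}\log^{2r-1}k.
\]
With \eqref{eq:CS}, this gives both upper bounds. \qed

\end{document}
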